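\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Markov Chain Optimization On Data Federation:\\ The Exact Limit Set By The Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Markov chain mirror descent, a model walks over a federation of $n$ nodes and learns from each node that it meets. Zhao's bounds for this method, \textsc{MarchOn}, are stated through the Jordan form of the transition matrix, and they contain the condition number of its Jordan basis. We determine what can be guaranteed without that quantity. Suppose that all nontrivial eigenvalues have modulus at most $1-\gamma$, and let $m=n/\gamma$. For convex loss, the best worst-case error of any method that sees the losses of the visited nodes is $\Theta\big(\frac{m}{T\ln(T/m)}\big)$ after $T$ steps, for $2m\le T\le nm/\ln n$. Exponential decay starts only afterwards. For strongly convex and non-convex loss, the rate is the square of this one. These rates come from an extremal result on Markov chains: the largest possible hitting time of such a doubly stochastic chain is $\Theta\big(\frac{n^2}{\gamma\ln n}\big)$. We also find the worst case of the $k$-th largest hitting time for every $k\le n/2$. Finally, the worst-case rate of \textsc{MarchOn} itself is $\Theta(\sqrt{m/T})$.
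\end{abstract}

\noindent\textbf{Keywords:} Markov chain, Mirror descent, Data federation, Lower bound, Hitting time.

\section{Introduction}

A model can be trained on a federation without a server by passing it from node to node. The visited nodes then form a Markov chain, and the convergence rate depends on its transition matrix $P$. When $P$ is symmetric, its eigenvalues describe this dependence well. On a directed network, $P$ may be far from symmetric. Following Sun et al.\ \cite{sun}, Zhao \cite{zhao} covers this case by using the Jordan form of $P$. The stated rate of \textsc{MarchOn} for convex loss has the leading term $\sqrt{(C_0+C_P\rho^\tau)/T}$. Here $C_0$ bounds the gradients, $\rho$ depends on the eigenvalues, $\tau$ depends on the Jordan blocks, and $C_P$ contains the condition number of the Jordan basis.

The constant $C_P$ can be arbitrarily large for fixed $n$ and $\rho$, which raises two questions. First, what rate does \textsc{MarchOn} have when only $n$ and $\rho$ are given? Second, how much better could any other method be? Lower bounds in terms of the mixing time do not answer the second question. A federation is finite, so a method can recognize a node and avoid counting it twice. The real obstacle is the set of nodes that the walk has not yet reached.

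In this paper, we answer both questions up to absolute constants. Our main tool is a doubly stochastic matrix whose nontrivial eigenvalues are all zero, as for independent sampling, but which hides $k$ nodes for about $n^2/(k\ln(n/k))$ steps. Furthermore, we prove that no chain with a constant eigenvalue gap hides $k$ nodes for longer. In particular, the logarithm is part of the true answer. Finally, we turn these two results into matching upper and lower bounds for convex, strongly convex, and non-convex loss. Table \ref{tab} summarizes the convex case.

\section{Related Work}

\subsection{Markov Chain Gradient Descent}

Duchi et al.\ prove the rate $\sqrt{\tau_{\rm mix}/T}$ for mirror descent, and show that it is optimal among processes with mixing time $\tau_{\rm mix}$ \cite{duchi}. Dorfman and Levy remove the need to know the mixing time \cite{dorfman}. Solodkin et al.\ give accelerated methods in non-Euclidean geometry \cite{solodkin}. Recently, Paul and Bhatnagar \cite{paul} and Biyikoglu and Srikant \cite{biyikoglu} analyze mirror descent by Poisson's equation, a technique that goes back to \cite{bmp}. Our upper bound for \textsc{MarchOn} uses the same technique. The closest work on lower bounds is by Even \cite{even}, who shows that the largest hitting time $\tau_{\rm hit}$ limits methods that stay in the span of their gradients. That work also gives a variance-reduced method governed by $\tau_{\rm hit}$. It takes $\tau_{\rm hit}$ as a parameter, whereas we determine how large the eigenvalues allow the hitting times to be.

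\begin{table}[h]
\centering
\caption{Rates for convex loss, with $m=n/\gamma$ and the scale of the loss omitted.}
\label{tab}
\renewcommand\arraystretch{1.6}
\begin{tabular}{c|c|c|c}
\hline
Source & Methods & Parameter of the chain & Rate\\ \hline\hline
\cite{duchi} & first-order & mixing time & $\Theta(\sqrt{\tau_{\rm mix}/T})$\\ \hline
\cite{even} & gradient span, smooth $f$ & hitting time & $\Omega((\tau_{\rm hit}/T)^2)$\\ \hline
\cite{zhao} & \textsc{MarchOn} & Jordan form and basis & $\sqrt{(C_0+C_P\rho^\tau)/T}$, see Remark \ref{rem:zhao}\\ \hline
\textbf{this paper} & \textsc{MarchOn} & $n$ and $\gamma$ & $\Theta(\sqrt{m/T})$, $T\ge m$\\ \hline
\textbf{this paper} & all & $n$ and $\gamma$ & $\Theta\big(\frac{m}{T\ln(T/m)}\big)$, $2m\le T\le\frac{nm}{\ln n}$\\ \hline
\end{tabular}
\end{table}

\subsection{Eigenvalues of Non-reversible Chains}

The classical formula for Kemeny's constant says that the mean time to hit a random target is $\sum_{\lambda\ne1}1/(1-\lambda)$ \cite{hunter}. In our setting it gives $\tau_{\rm hit}\le n^2/\gamma$. Szehr bounds resolvents of non-normal matrices by their spectra, with applications to Markov chains \cite{szehr}. The closest construction is by Mehta and Schulman \cite{mehta}. They give doubly stochastic matrices with all nontrivial eigenvalues zero and edge expansion at most $n^{-1/2}$, and they prove that the expansion is always at least $\gamma/(35n)$. By the usual flow argument, expansion $n^{-1/2}$ certifies a hitting time of order at most $n^{3/2}$. We need cuts that are both poorly expanding and small, and we obtain the exact order $n^2/(\gamma\ln n)$.

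\section{Markov Chain Optimization On Data Federation}

\subsection{Problem Settings}

The federation has a node set $\Vcal$ of size $n\ge2$, and node $v$ holds a loss $f_v:\RR^d\to\RR$. Given a closed convex set $\Xcal$ and a point $x_1\in\Xcal$, the problem is
\[
\min_{x\in\Xcal} f(x):=\frac1n\sum_{v\in\Vcal}f_v(x).
\]
The model visits $v_1,\dots,v_T$, a Markov chain with transition matrix $P$ that it does not control. A \emph{method} is any rule, possibly randomized, that maps $P$ and the pairs $(v_t,f_{v_t})_{t\le T}$ to an output $\hat x$. It sees the whole loss of each visited node, so our lower bounds apply to every gradient method. We use the following notation.
\begin{itemize}[leftmargin=*]
\item $e_v$ is the row vector with unit mass at $v$, and $u_S$ is the uniform distribution on $S$. We write $\pi=u_\Vcal$, and $\Pi$ for the matrix with all rows equal to $\pi$.
\item $H_v$ is the mean number of steps needed to reach $v$ from the worst starting node. $H_{(k)}$ is the $k$-th largest of these numbers, so $\tau_{\rm hit}=H_{(1)}$.
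\item $U_T$ is the fraction of nodes that do not occur among $v_1,\dots,v_T$.
\item $x^*$ is a minimizer of $f$, and $B_\Phi$ is the Bregman divergence of a $1$-strongly convex mirror map $\Phi$.
\item $c$ and $C$ are positive absolute constants that may change from line to line. The constants in $\Theta(\cdot)$ are absolute too.
\end{itemize}

\subsection{Algorithms}

We analyze three methods.
\begin{itemize}[leftmargin=*]
\item \textbf{\textsc{MarchOn}} \cite{zhao} draws an unbiased estimate $g_t$ of $\nabla f_{v_t}(x_t)$, sets
\[
x_{t+1}=\operatorname*{argmin}_{x\in\Xcal}\ \langle g_t,x\rangle+\frac1{\eta_t}B_\Phi(x,x_t),
\]
and returns $\bar x_T=\frac1T\sum_{t\le T}x_t$. We use a fixed domain, as in \cite{duchi}. In \cite{zhao}, each update is instead confined near the plain gradient step. In our lower bound for this method, each update is exactly that step.
\item \textbf{\textsc{Collect}} stores the loss of each visited node once. It then optimizes $F=\frac1n\sum_{v\text{ visited}}f_v$.
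\item \textbf{\textsc{FirstVisit}} uses one exact local gradient per step, for $L$-smooth and $\mu$-strongly convex loss. Phase $i=0,1,\dots$ consists of $\lceil2L/\mu\rceil$ rounds of $2^i$ steps each. During a round, $x$ is fixed, and $\hat g$ accumulates $\nabla f_v(x)/n$ over the \emph{distinct} nodes met in that round. Then $x$ is replaced by the projection of $x-\hat g/L$ onto $\Xcal$. The output is the point at the end of the last complete phase, or $x_1$ if there is none.
\end{itemize}

\section{Theoretical Analysis}

\subsection{Assumptions}

\begin{Assumption}[Markov chain]\label{as:chain}
$P$ is doubly stochastic, the eigenvalue $1$ is simple, and all other eigenvalues have modulus at most $1-\gamma$, where $0<\gamma\le1$. We denote this class by $\Pcal(n,\gamma)$.
\end{Assumption}

These are the irreducible aperiodic chains of \cite{zhao} with $\rho\le1-\gamma/2$ in the notation used there.

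\begin{Assumption}[Smoothness and bounded gradient]\label{as:loss}
Each $\nabla f_v$ is $L$-Lipschitz, and $\norm{\nabla f_v}\le G$ on $\Xcal$. For \textsc{MarchOn}, also $\EE\norm{g_t}^2\le G^2$.
\end{Assumption}

The rates are expressed by the quantities
\[
m:=\frac n\gamma,\qquad T_*:=\frac{nm}{\ln n},\qquad
\varepsilon(T):=\frac{m}{(m+T)\ln(e+T/m)},\qquad
\varphi_a(T):=\begin{cases}\varepsilon(T),&T\le T_*,\\ \frac1n e^{-aT/T_*},&T>T_*.\end{cases}
\]
The two pieces of $\varphi_a$ have the same order at $T=T_*$.

\subsection{Hitting Times}

We first give the example on which the lower bounds for all methods rest.

\begin{Theorem}[A trap that the eigenvalues do not detect]\label{th:trap}
Let $1\le k\le n/2$ and $\alpha=k/n$. There is a matrix $P\in\Pcal(n,\gamma)$, with all nontrivial eigenvalues equal to $1-\gamma$, and a set $A$ of $k$ nodes such that every $v\in A$ satisfies
\[
P(v,\Vcal\setminus A)\le\frac{200\ln(1/\alpha)}{m}
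\qquad\text{and}\qquad
H_v\ge\frac{m}{400\,\alpha\ln(1/\alpha)}.
\]
\end{Theorem}

A set that is left with a small probability $\delta$ normally creates an eigenvalue near $1-\delta$. We pair the set with a long loop that is left with the same probability. A disturbance then circles the loop and returns with gain $e^{-\Theta(\delta n)}$. A second, nearly lossless path carries a copy of the disturbance and cancels it exactly. The cancellation sends extra flow into $A$, which $A$ can absorb once the gain is a small power of $\alpha$. This gives $\delta\approx\ln(1/\alpha)/n$. The next theorem shows that no other design does better.

\begin{Theorem}[Few nodes are hard to reach]\label{th:few}
For every $P\in\Pcal(n,\gamma)$ and every integer $j\ge1$,
\[
\frac1n\,\#\{v:\ H_v\ge32\cdot2^jm\}\le\frac{2}{j\,2^j}.
\]
\end{Theorem}

\begin{Corollary}\label{cor:hit}
For $1\le k\le n/2$,
\[
\sup_{P\in\Pcal(n,\gamma)}H_{(k)}=\Theta\!\left(\frac{n^2}{\gamma\,k\ln(n/k)}\right).
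\qquad\text{In particular,}\quad
\sup_{P\in\Pcal(n,\gamma)}\tau_{\rm hit}=\Theta\!\left(\frac{n^2}{\gamma\ln n}\right).
\]
\end{Corollary}

\subsection{Convergence Rate}

The link between hitting times and convergence is the unvisited fraction $U_T$.

\begin{Theorem}[Unvisited nodes]\label{th:miss}
Let $T\ge1$.
\begin{enumerate}[label=(\roman*)]
\item For every $P\in\Pcal(n,\gamma)$ and every start, $(\EE U_T^2)^{1/2}\le C\min\{\varepsilon(T),\varphi_c(T)\}$.
\item There are $P\in\Pcal(n,\gamma)$ and $A\subset\Vcal$ such that, from the uniform start,
\[
\frac{|A|}{n}\cdot\PP(v_1,\dots,v_T\notin A)\ge c\,\varphi_C(T).
\]
\end{enumerate}
\end{Theorem}

For each class of losses below, define the minimax error
\[
\Ecal(T):=\sup_{P\in\Pcal(n,\gamma),\ \text{start}}\ \ \inf_{\text{method}}\ \ \sup_{\text{problem}}\ \EE[\text{error of }\hat x].
\]
A problem consists of $d$, $\Xcal$, $x_1$, and losses satisfying Assumption \ref{as:loss}. Only the losses are unknown to the method. All our lower bounds hold with $d=1$, and \textsc{Collect} attains them without knowing $P$ or $\gamma$.

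\subsubsection{Analysis for Convex Loss}

Here each $f_v$ is convex, $\norm{x_1-x^*}\le R$, and the error is $f(\hat x)-f(x^*)$.

\begin{Corollary}[Convex loss]\label{cor:cvx}
For all $T\ge1$, we have $c\,GR\,\varphi_C(T)\le\Ecal(T)\le C\,GR\,\varphi_c(T)$. In particular,
\[
\Ecal(T)=\Theta\!\left(\frac{GR\,m}{T\ln(T/m)}\right)\qquad\text{for }2m\le T\le T_*.
\]
\end{Corollary}

\textsc{MarchOn} also has a bound that is free of $C_P$ and $\tau$, but it does not reach this rate.

\begin{Theorem}[Rate of \textsc{MarchOn}]\label{th:marchon}
Let $T\ge m$.
\begin{enumerate}[label=(\roman*)]
\item If $B_\Phi(x^*,x_1)\le R^2/2$ and $\eta_t=R/(G\sqrt{mT})$, then for every $P\in\Pcal(n,\gamma)$ and every start,
\[
\EE f(\bar x_T)-f(x^*)\le49\,GR\sqrt{m/T}.
\]
\item Let $\Phi=\frac12\norm{\cdot}^2$ and $L\ge G/R$. There are $P\in\Pcal(n,\gamma)$ and a convex problem with exact gradients such that the following holds from the uniform start. For all deterministic step sizes $\eta_t\in(0,R/G]$ and every fixed convex combination $\hat x$ of the iterates,
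\[
\EE f(\hat x)-f(x^*)\ge\tfrac1{436}\,GR\sqrt{m/T}.
\]
\end{enumerate}
\end{Theorem}

\begin{Remark}\label{rem:zhao}
We do not use the conversion from regret to convergence in \cite[Theorem 1]{zhao}, because it fails as stated. It implies that the regret at $x^*$ is never negative. Take two nodes with holding probability $3/4$ and losses $\pm x$ on $[-1,1]$, with $x_1=x^*=0$. Playing the minimizer of the previous loss has regret $-(T-1)/2$. The resulting rate also needs a further dependence on $\gamma$. A symmetric two-node chain has $C_P=2$ and $\tau=0$ however small $\gamma$ is, while Corollary \ref{cor:cvx} gives error $\Omega(GR)$ for $T\le1/\gamma$.
\end{Remark}

\subsubsection{Analysis for Strongly Convex Loss}

Here each $f_v$ is $\mu$-strongly convex with $\mu\le L$, and the error is $f(\hat x)-f(x^*)$.

\begin{Corollary}[Strongly convex loss]\label{cor:sc}
For all $T\ge1$, we have $c\,\frac{G^2}{\mu}\varphi_C(T)^2\le\Ecal(T)\le C\,\frac{G^2}{\mu}\varphi_c(T)^2$.
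\end{Corollary}

\begin{Theorem}[One gradient per step]\label{th:first}
If $\nabla f(x^*)=0$, then for every $P\in\Pcal(n,\gamma)$ and every start, \textsc{FirstVisit} satisfies
\[
\EE f(\hat x)-f(x^*)\le C\,\frac{LG^2}{\mu^2}\,\varepsilon\!\left(\frac{\mu T}{L}\right)^2.
\]
\end{Theorem}

\begin{Remark}
The hard problems for Corollary \ref{cor:sc} have condition number one and $\nabla f(x^*)=0$. Hence, for bounded $L/\mu$ and $T\le T_*$, a first-order method attains the optimal rate on this class, including the logarithm.
\end{Remark}

\subsubsection{Analysis for Non-convex Loss}

Here $\Xcal=\RR^d$, each $f_v$ is bounded below, and the error is $\norm{\nabla f(\hat x)}^2$.

\begin{Corollary}[Non-convex loss]\label{cor:nc}
For all $T\ge1$, we have $c\,G^2\varphi_C(T)^2\le\Ecal(T)\le C\,G^2\varphi_c(T)^2$.
\end{Corollary}

\section{Conclusion}

We determined how much the size of a federation and the eigenvalue gap of its walk can guarantee. First, the Jordan constants in the convex rate of \textsc{MarchOn} can be replaced by $n/\gamma$, and by no function of $n$ and $\gamma$ of smaller order. Second, counting each node once improves $\sqrt{m/T}$ to $m/(T\ln(T/m))$, and no method improves it further before the worst hitting time $n^2/(\gamma\ln n)$. Two limitations remain. Our trap uses a dense transition matrix, so sparse networks may behave better. Also, outside the setting of Theorem \ref{th:first}, our matching method stores the visited losses. We have not shown that one gradient per step suffices there.

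\appendix
\section{Appendix}

Throughout, $K_t=e^{t(P-I)}$ is the kernel of the continuous-time chain that takes steps of $P$ at rate one. By Wald's identity, it has the same mean hitting times as $P$.

\subsection{Proof of Theorem \ref{th:trap}}

\begin{proof}
Let $\delta=200\ln(1/\alpha)/n$. We construct a doubly stochastic $P_0$ and a set $A$ of $k$ nodes with
\begin{equation}\label{eq:P0}
P_0^{\,n-1}=\Pi,\qquad P_0(v,\Vcal\setminus A)\le\delta\quad(v\in A).
\end{equation}
If $\delta\ge1$, take $P_0=\Pi$. Assume now that $\delta<1$. Since $\alpha\le1/2$, we have $\delta>138/n$ and $n>138$.

\emph{Step 1: the matrix.} Let $b=\lfloor(n-k)/3\rfloor$, so $n/7\le b\le n/3$. Split the nodes outside $A$ into a loop $c_1,\dots,c_{2b}$, a path $d_1,\dots,d_b$, and at most two spare nodes. Put $B=\{c_1,\dots,c_b\}$ and
\[
r=1-\delta,\qquad s=1-\frac9n,\qquad g=\frac1n\sum_{i=0}^{b-1}r^is^{b-1-i},\qquad\theta=\frac{r^{b+1}}{g}.
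\]
The rows of $P_0$ are as follows.
\[
\renewcommand\arraystretch{1.25}
\begin{array}{l|l}
\text{node}&\text{row}\\ \hline
v\in A& r\,u_A+\nu\\
c_i,\ 1\le i<b& r\,e_{c_{i+1}}+\nu\\
c_i,\ b\le i<2b& r\,e_{c_{i+1}}+\frac1n(e_{d_{i-b+1}}-\pi)+\nu\\
c_{2b}& r\,u_B+\nu\\
d_i,\ 1\le i<b& s\,e_{d_{i+1}}+(1-s)\pi\\
d_b& \pi+\theta(u_A-u_B)\\
\text{spare}&\pi
\end{array}
\]
The row vector $\nu$ is chosen to make each column sum equal to one. That is, $\nu_w=(1-\sigma_w)/(k+2b)$, where $\sigma_w$ is the sum of column $w$ without the terms $\nu$. Since $\sum_w\sigma_w=n-(k+2b)\delta$, the entries of $\nu$ sum to $\delta$. Thus every row sums to one as well.

\emph{Step 2: the entries are nonnegative.} We have $s^b\ge(1-9/n)^{n/3}\ge e^{-4}$. The inequality of arithmetic and geometric means gives $\sum_{i<b}r^i\ge b\,r^{b/2}$. Hence $g\ge r^{b/2}/(7e^4)$, and
\[
\theta\le7e^4r^{b/2}\le7e^4e^{-\delta n/14}\le7e^4\alpha^{14}\le\frac\alpha4.
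\]
So $\theta/b\le7/(8n)$, and the row of $d_b$ is nonnegative.

The multiples of $\pi$ contribute at most $(b(1-s)+3)/n\le6/n$ to each column. Therefore
\[
\sigma_w\le\frac6n+
\begin{cases}
r+\theta/k\le1-\delta+1/n,&w\in A,\\
r+1/b\le1-\delta+7/n,&w\text{ on the loop},\\
s+1/n=1-8/n,&w\text{ on the path},\\
0,&w\text{ spare}.
\end{cases}
\]
In all cases $\sigma_w\le1-1/n$, so $\nu_w\ge1/n^2$. This covers the only remaining negative terms, which are $-\pi/n$. Thus $P_0$ is doubly stochastic, and $P_0(v,A)\ge r$ for $v\in A$.

\emph{Step 3: nilpotence.} Put $Y_i=e_{c_i}-u_A$ and $D_i=e_{d_i}-\pi$. Add the vectors $e_w-\pi$ for spare $w$, and a basis of the zero-sum vectors supported on $A$. These are $n-1$ zero-sum row vectors, and we check that they are independent. In a vanishing combination, let $y_w$ be the coefficient of $e_w-\pi$, for $w$ on the path or spare. Coordinate $w$ gives $y_w=\frac1n\sum_{w'}y_{w'}$. There are fewer than $n$ such nodes, so all $y_w$ vanish. The loop coordinates then show that the coefficients of the $Y_i$ vanish, and so do the remaining ones. Hence we have a basis of the zero-sum vectors.

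Since $\pi P_0=\pi$, the added vectors are mapped to zero by $P_0$. With $\bar Y=\frac1b\sum_{i\le b}Y_i=u_B-u_A$, the table gives
\begin{align*}
Y_iP_0&=rY_{i+1}\quad(i<b),& Y_iP_0&=rY_{i+1}+\tfrac1nD_{i-b+1}\quad(b\le i<2b),& Y_{2b}P_0&=r\bar Y,\\
D_iP_0&=sD_{i+1}\quad(i<b),& D_bP_0&=-\theta\bar Y.
\end{align*}
By induction, for $1\le t\le b$,
\[
Y_bP_0^{\,t}=r^tY_{b+t}+\frac1n\sum_{i=0}^{t-1}r^is^{t-1-i}\,D_t.
\]
Taking $t=b$ and one more step yields the cancellation
\[
Y_bP_0^{\,b+1}=(r^{b+1}-\theta g)\bar Y=0.
\]
Each $Y_i$ with $i\le b$ is mapped to a multiple of $Y_b$ by a power of $P_0$. So a power of $P_0$ annihilates all these vectors, and hence $\bar Y$. For $1\le t\le b$, both $Y_{b+t}$ and $D_t$ are mapped to multiples of $\bar Y$ by $P_0^{\,b-t+1}$. Therefore $P_0$ is nilpotent on the $(n-1)$-dimensional space of zero-sum vectors, which proves \eqref{eq:P0}. The underlying fact, that a long shift lets a tiny perturbation move eigenvalues far, is familiar from pseudospectra \cite{trefethen}.

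\emph{Step 4: hitting times.} Let $P=(1-\gamma)I+\gamma P_0$. Its nontrivial eigenvalues equal $1-\gamma$, and it leaves $A$ with probability at most $\gamma\delta=200\ln(1/\alpha)/m$. Let $h(w)$ be the mean time to hit $A$ from $w$. Then $h-Ph=1$ outside $A$, and $h-Ph\ge-\gamma\delta\max h$ on $A$. The average of $h-Ph$ is zero, so $1-\alpha\le\alpha\gamma\delta\max h$. For $v\in A$, we obtain $H_v\ge\max h\ge1/(2\alpha\gamma\delta)$, as claimed.
\end{proof}

\subsection{Proof of Theorem \ref{th:few} and Corollary \ref{cor:hit}}

\begin{proof}
A node that is rarely reached must be visited in long bursts. We show that these bursts end early, and that the trace of $K_t$ leaves little room for early returns.

We work with the continuous-time chain. Let $t_0=4m$, and let $p_v$ be the probability that the stationary chain visits $v$ during $[0,t_0]$. By Lemma \ref{lem:mix}, from any start,
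\begin{equation}\label{eq:window}
\tfrac12p_v\le\PP(\text{visit to $v$ during }[t_0,2t_0])\le\tfrac32p_v.
\end{equation}
Repeated trials of length $2t_0$ give $H_v\le4t_0/p_v=16m/p_v$. Let $W=\{v:H_v\ge32\cdot2^jm\}$, which we may assume to be nonempty. Fix $v\in W$, so that $p_v\le2^{-j-1}$.

\emph{Step 1: long excursions.} Call an excursion away from $v$ \emph{long} if it lasts more than $t_0$. Let
\[
q=\sum_{w\ne v}P(v,w)\,\PP_w(\text{no visit to $v$ during }[0,t_0]).
\]
Jumps from $v$ to $w$ occur at rate $P(v,w)$. By the Markov property at these jumps, the expected number of long excursions that start in $[0,a]$ equals $q$ times the expected time spent at $v$ in $[0,a]$. At most one long excursion starts in $[0,t_0]$, and none does unless $v$ is visited. Applying this to the stationary chain gives
\begin{equation}\label{eq:q}
q\,t_0/n\le p_v\le2^{-j-1}.
\end{equation}

\emph{Step 2: the burst ends early.} Start at $v$, and let $\zeta$ be the starting time of the first long excursion. We claim that
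\begin{equation}\label{eq:super}
\PP_v(\zeta>a+a')\ge\PP_v(\zeta>a)\,\PP_v(\zeta>a').
\end{equation}
This is the ``new worse than used'' property of geometric sums \cite{brown}. To prove it, let $S\ge a$ be the first time from $a$ on at which the chain is at $v$. Every excursion that starts in $[0,a]$ has ended by time $S$, and none starts in $(a,S]$. Thus $\{\zeta>a\}=\{\zeta>S\}$, and this event is determined at time $S$. The strong Markov property shows that the right side of \eqref{eq:super} equals $\PP_v(\zeta>S+a')$, which proves the claim.

If $\zeta>t_0$, the chain visits $v$ during $[t_0,2t_0]$. Hence \eqref{eq:window} and \eqref{eq:super} give
\[
\PP_v(\zeta>t_0/j)^j\le\PP_v(\zeta>t_0)\le\tfrac32p_v\le2^{-j}.
\]
So a long excursion starts by time $t_0/j$ with probability at least $1/2$. By Step 1, $q\int_0^{t_0/j}K_t(v,v)\,dt\ge1/2$. Together with \eqref{eq:q}, this yields
\begin{equation}\label{eq:green}
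\int_0^{t_0/j}K_t(v,v)\,dt\ge\frac{2^jt_0}{n}=\frac{4\cdot2^j}{\gamma}.
\end{equation}

\emph{Step 3: the trace.} Let $\beta=|W|/n$. Assumption \ref{as:chain} gives $\operatorname{tr}K_t\le1+ne^{-\gamma t}$. The diagonal entries of $K_t$ lie in $[0,1]$, so
\[
\sum_{v\in W}K_t(v,v)\le1+n\min\{\beta,e^{-\gamma t}\}.
\]
Integrate over $[0,t_0/j]$, apply \eqref{eq:green}, and divide by $m$. Since $\int_0^\infty\min\{\beta,e^{-\gamma t}\}\,dt=\frac\beta\gamma(1+\ln\frac1\beta)$, we obtain
\[
4\beta2^j\le\frac4j+\beta\Big(1+\ln\frac1\beta\Big).
\]
Suppose that $\beta>2/(j2^j)$. Then $1+\ln(1/\beta)\le1+\ln(j2^{j-1})\le2\cdot2^j$. The last display gives $2\beta2^j\le4/j$, a contradiction. This proves the theorem.

For the corollary, take the least $j$ with $j2^j>2n/k$. Then $|W|<k$, so $H_{(k)}<32\cdot2^jm$, and $2^j\le C(n/k)/\ln(n/k)$. The lower bound is Theorem \ref{th:trap}.
\end{proof}

\subsection{Proof of Theorem \ref{th:miss}}

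\begin{proof}
(i) By Markov's inequality, a block of $\lceil2H_v\rceil\le3H_v$ positions misses $v$ with probability at most $1/2$, from any start. Thus $\PP(v\text{ unvisited})\le2\cdot2^{-T/(3H_v)}$. Minkowski's inequality gives
\[
(\EE U_T^2)^{1/2}\le\frac1n\sum_v\PP(v\text{ unvisited})^{1/2}\le\frac2n\sum_ve^{-T/(9H_v)}.
\]
Put $v$ in class $0$ if $H_v<64m$, and in class $j\ge1$ if $32\cdot2^jm\le H_v<64\cdot2^jm$. Let $a_j=1/((j+1)2^j)$, and let $J$ be the largest integer with $J2^J\le2n$. By Theorem \ref{th:few}, class $j$ contains at most a fraction $4a_j$ of the nodes, and it is empty for $j>J$. With $y=T/(576m)$, we obtain
\[
(\EE U_T^2)^{1/2}\le8\sum_{j=0}^Ja_je^{-y/2^j}.
\]
We have $2\le a_j/a_{j+1}\le4$. Therefore, for every integer $i\ge0$ with $2^i\le y$,
\[
\sum_{j>i}a_j\le a_i,\qquad
\sum_{j\le i}a_je^{-y/2^j}\le a_ie^{-y/2^i}\sum_{l\ge0}4^le^{1-2^l}\le Ca_ie^{-y/2^i}.
\]
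If $y\ge1$, the choice $i=\lfloor\log_2y\rfloor$ gives the bound $C\varepsilon(T)$. If $y<1$, that bound is trivial. If $y\ge2^J$, the choice $i=J$ gives $\frac Cne^{-cT/T_*}$, because $a_J\le1/n$ and $2^Jm=\Theta(T_*)$. Finally, if $T>T_*$ and $y<2^J$, then $T\le CT_*$. In this case the exponential bound follows from $\varepsilon(T)\le\varepsilon(T_*)\le C/n$.

(ii) Consider a stationary chain that leaves $A$ with probability at most $\delta'$ from each node of $A$, and let $\alpha=|A|/n$. The flow into $A$ equals the flow out of it. Hence
\begin{equation}\label{eq:union}
\PP(\text{$t$ consecutive positions meet }A)\le\alpha+t\alpha\delta'.
\end{equation}

We first show that some chain in $\Pcal(n,\gamma)$ and some single node $v$ satisfy, for all $T$,
\begin{equation}\label{eq:single}
\PP(v\text{ unvisited})\ge\tfrac12e^{-CT/T_*}.
\end{equation}
Let $\ell=\lfloor n^2/(1600\ln n)\rfloor$, and suppose that $\ell\ge n$. Take $P_0$ from \eqref{eq:P0} with $A=\{v\}$, and cut its stationary trajectory into blocks of $\ell$ positions. By \eqref{eq:union}, each block contains $v$ with probability at most $1/n+1/8\le1/4$. Since $P_0^{\,n-1}=\Pi$, block $i+1$ is independent of the first $i-1$ blocks. So the probability $q_i$ that the first $i$ blocks miss $v$ satisfies
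\[
q_{i+1}\ge q_i-q_{i-1}/4,\qquad q_0=1,\qquad q_1\ge3/4.
\]
As in the Lov\'asz local lemma, induction gives $q_{i+1}\ge q_i/2$. Thus a walk of $t$ moves misses $v$ with probability at least $2^{-1-t/\ell}$. The chain $(1-\gamma)I+\gamma P_0$ makes an independent binomial number of moves of $P_0$, with mean at most $\gamma T$. Jensen's inequality gives the bound $2^{-1-\gamma T/\ell}$, which is \eqref{eq:single}. If $\ell<n$, then $n\le C$ and $T_*\le C/\gamma$. In that case $P_0=\Pi$ gives the bound $2^{-1-\gamma T}$ in the same way, and \eqref{eq:single} holds again.

For $T>T_*$, the claim is \eqref{eq:single}. For $T\le T_*$, let $c_0=10^{-4}$ and $k=\lfloor c_0n\varepsilon(T)\rfloor$. If $k=0$, then $1/n>c_0\varepsilon(T)$, and \eqref{eq:single} suffices. Otherwise, use Theorem \ref{th:trap}, where now $c_0\varepsilon(T)/2\le\alpha\le c_0\varepsilon(T)$. The function $\alpha\ln(1/\alpha)$ increases on $(0,1/e)$, and $\ln(1/\varepsilon(T))\le2\ln(e+T/m)$. Hence
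\[
\frac{200\,T\alpha\ln(1/\alpha)}{m}\le200\,c_0\Big(\ln\frac1{c_0}+2\Big)\le\frac14.
\]
By \eqref{eq:union}, the walk misses $A$ with probability at least $1/2$.
\end{proof}

\subsection{Proof of Corollaries \ref{cor:cvx}, \ref{cor:sc} and \ref{cor:nc}}

\begin{proof}
\emph{Upper bounds.} We use \textsc{Collect}. The gradient of $f-F$ has norm at most $GU_T$ on $\Xcal$. If $\hat x$ minimizes $F$ over a subset of $\Xcal$ that contains $x^*$, then
\[
f(\hat x)-f(x^*)\le(f-F)(\hat x)-(f-F)(x^*)\le GU_T\norm{\hat x-x^*}.
\]
For convex loss, minimize over the points of $\Xcal$ within distance $R$ of $x_1$. The error is at most $2GRU_T$. For strongly convex loss, minimize over $\Xcal$. The left side is at least $\frac\mu2\norm{\hat x-x^*}^2$, so the error is at most $2G^2U_T^2/\mu$. For non-convex loss, $F$ is smooth and bounded below, so $\norm{\nabla F(\hat x)}$ can be made arbitrarily small, and $\norm{\nabla f(\hat x)}\le\norm{\nabla F(\hat x)}+GU_T$. Now apply Theorem \ref{th:miss}(i).

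\emph{Lower bounds.} Take $P$ and $A$ from Theorem \ref{th:miss}(ii). Let $\alpha=|A|/n$, and let $p$ be the probability of missing $A$. In each case, we use two problems with $x_1=0$ that differ only on $A$.
\begin{itemize}[leftmargin=*]
\item Convex: $f_v(x)=\pm Gx\one_A(v)$ on $[-R,R]$. At every point, the two errors sum to $2\alpha GR$.
\item Strongly convex: $f_v(x)=\frac\mu2x^2\pm\frac G2x\one_A(v)$ on $[-\frac G{2\mu},\frac G{2\mu}]$. The minimizers are $\mp\frac{\alpha G}{2\mu}$, so the two errors sum to at least $\frac{\alpha^2G^2}{4\mu}$.
\item Non-convex: $f_v(x)=\psi(x\pm G/L)\one_A(v)$, where $\psi(0)=0$ and $\psi'(y)$ is $Ly$ clipped to $[-G,G]$. One of $|x\pm G/L|$ is at least $G/L$, so the two errors sum to at least $\alpha^2G^2$.
\end{itemize}
Run a method on both problems with the same walk and the same randomness. When $A$ is missed, the two outputs coincide. So, on one of the problems, the expected error is at least $p/2$ times the stated sum. We conclude by $\alpha p\ge c\varphi_C(T)$ and $\alpha^2p\ge(\alpha p)^2$.
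\end{proof}

\subsection{Proof of Theorem \ref{th:marchon}}

\begin{proof}
(i) For a constant step size $\eta$, the standard mirror descent inequalities \cite{duchi} give $\norm{x_{t+1}-x_t}\le\eta\norm{g_t}$ and
\[
\mathcal R:=\EE\sum_{t=1}^T\big(f_{v_t}(x_t)-f_{v_t}(x^*)\big)\le\frac{R^2}{2\eta}+\frac{\eta G^2T}{2}.
\]
With $Z$ from Lemma \ref{lem:poisson}, let $\Psi(x,v)=\sum_wZ(v,w)(f_w(x)-f_w(x^*))$. This function is $12mG$-Lipschitz in $x$ and vanishes at $x^*$. The identity $(I-P)Z=I-\Pi$ and the Markov property give
\begin{align*}
\EE\sum_{t=1}^T\big(f(x_t)-f(x^*)\big)-\mathcal R
&=\EE\sum_{t=1}^T\big(\Psi(x_t,v_{t+1})-\Psi(x_t,v_t)\big)\\
&=\EE\sum_{t=1}^T\big(\Psi(x_t,v_{t+1})-\Psi(x_{t+1},v_{t+1})\big)+\EE\Psi(x_{T+1},v_{T+1})-\EE\Psi(x_1,v_1)\\
&\le12mG\big(\eta GT+(R+\eta GT)+R\big).
\end{align*}
Divide by $T$, substitute $\eta$, and use convexity. The error is at most
\[
GR\left(\frac12\sqrt{\frac mT}+\frac1{2\sqrt{mT}}+24\sqrt{\frac mT}+\frac{24m}{T}\right)\le49\,GR\sqrt{\frac mT}.
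\]

(ii) We need a chain with nonnegative correlations, and we adapt the winning streak chain \cite{levin}. Take a set $S$ of $k=\lfloor n/2\rfloor$ nodes, and arrange the other nodes in a directed path. Let $Q$ move one step along the path. From the last node of the path and from $S$, let $Q$ move to $u_S$. With $r=k/(k+1)$, the column sums of $rQ$ are at most one. So adding one common nonnegative vector to all rows of $rQ$ yields a doubly stochastic matrix $P_0$. On zero-sum row vectors, $P_0$ acts as $rQ$. It is nilpotent there, because $Q^{n-k}$ has identical rows. Thus $P=(1-\gamma)I+\gamma P_0\in\Pcal(n,\gamma)$.

Let $\beta=1-k/n\in[\frac12,\frac23]$ and $h=\one_{\Vcal\setminus S}-\beta$. Under $P_0$, the stationary covariance of $h$ at lag $t$ is
\[
\frac{r^t}{n}\sum_vh(v)\,Q^t(v,\Vcal\setminus S)\ge0,
\]
because $Q$ never leaves $S$ and $h>0$ outside $S$. The covariances under $P$ are mixtures of these, so they are nonnegative too. For $t\le m/8$, the covariance under $P$ equals
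\[
\beta(1-\beta)-\PP(v_1\in S,\ v_{1+t}\notin S)\ge(1-\beta)\Big(\beta-\frac{t\gamma}{k+1}\Big)\ge\frac1{12}.
\]
Split $\{1,\dots,T\}$ into at most $9T/m$ intervals, each of diameter at most $m/8$. Drop the covariances between different intervals and apply the Cauchy--Schwarz inequality. For all weights $w_t\ge0$, this gives
\begin{equation}\label{eq:var}
\EE\Big(\sum_{t=1}^Tw_th(v_t)\Big)^2\ge\frac{m}{108\,T}\Big(\sum_{t=1}^Tw_t\Big)^2.
\end{equation}

Let $D=R\sqrt{T/m}$, $\lambda=G/(2D)$, $\Xcal=[R-D,R+D]$, $x_1=0$, and
\[
f_v(x)=\frac\lambda2(x-R)^2+\frac G2h(v)x.
\]
Then $x^*=R$, Assumption \ref{as:loss} holds, and $\eta_t\lambda\le1$. The gradient step is
\[
x_{t+1}-R=(1-\eta_t\lambda)(x_t-R)-\eta_t\lambda\,D\,h(v_t),
\]
which stays in $\Xcal$. Hence $\hat x-R=-aR-D\sum_tw_th(v_t)$, with deterministic $a,w_t\ge0$ and $a+\sum_tw_t=1$. Since $\EE h(v_t)=0$, inequality \eqref{eq:var} gives
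\[
\EE f(\hat x)-f(x^*)\ge\frac{\lambda R^2}{2}\Big(a^2+\frac{(1-a)^2}{108}\Big)\ge\frac{\lambda R^2}{218}=\frac{GR}{436}\sqrt{\frac mT}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:first}}

\begin{proof}
An exact projected gradient step of size $1/L$ contracts the distance to $x^*$ by the factor $1-\mu/L$. In a round, $\norm{\hat g-\nabla f(x)}$ is at most $G$ times the fraction of nodes missed in that round. By Theorem \ref{th:miss}(i), its root mean square in phase $i$ is at most $CG\varepsilon(2^i)$. Let $r_i$ be the root mean square distance to $x^*$ after phase $i$. Summing a geometric series over the rounds of this phase gives
\[
r_i\le e^{-2}r_{i-1}+C\frac G\mu\varepsilon(2^i),\qquad r_{-1}=\norm{x_1-x^*}\le\frac G\mu.
\]
We have $\varepsilon(1)\ge1/2$, $\varepsilon(t)\le4\varepsilon(2t)$, and $4e^{-2}<1$. Induction therefore gives $r_i\le C\frac G\mu\varepsilon(2^i)$. The last complete phase has $2^i\ge\mu T/(12L)$, so $r_i\le C\frac G\mu\varepsilon(\mu T/L)$. If no phase is complete, then $\mu T/L\le3$, and $r_{-1}$ obeys the same bound. Finally, $f(\hat x)-f(x^*)\le\frac L2\norm{\hat x-x^*}^2$.
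\end{proof}

\subsection{Useful lemmas}

Convergence bounds of the following kind are known, see for example \cite{mehta}. We include a proof of the form that we need.

\begin{Lemma}\label{lem:mix}
Under Assumption \ref{as:chain}, $|K_t(v,w)-1/n|\le1/(2n)$ for all $v,w$ and all $t\ge4m$.
\end{Lemma}

\begin{proof}
Let $M$ be the restriction of $I-P$ to the complex zero-sum vectors, written in an orthonormal basis in which it is upper triangular. Put $a_i=\operatorname{Re}M_{ii}\ge\gamma$. Since $\norm{P}_2\le1$, the matrix $M+M^*$ is positive semidefinite. Hence $|M_{ij}|\le2\sqrt{a_ia_j}$ for $i<j$. Define $\tilde M_{ij}=5^{i-j}M_{ij}$. For every vector $z$,
\[
\operatorname{Re}(z^*\tilde Mz)\ge\sum_ia_i|z_i|^2-\sum_{i<j}5^{i-j}\big(a_i|z_i|^2+a_j|z_j|^2\big)\ge\frac12\sum_ia_i|z_i|^2\ge\frac\gamma2\norm{z}^2.
\]
Thus $\|e^{-t\tilde M}\|_2\le e^{-\gamma t/2}$. The diagonal similarity between $M$ and $\tilde M$ has condition number $5^{n-2}$. So, for $t\ge4m$,
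\[
\norm{K_t-\Pi}_2=\|e^{-tM}\|_2\le5^{n-2}e^{-2n}\le\frac1{2n}.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:poisson}
Under Assumption \ref{as:chain}, there is a matrix $Z$ with $(I-P)Z=I-\Pi$ and $\sum_w|Z(v,w)|\le12m$ for all $v$.
\end{Lemma}

\begin{proof}
Take $Z=\int_0^\infty(K_t-\Pi)\,dt$, and let $\norm{\cdot}_\infty$ be the largest absolute row sum. Always $\norm{K_t-\Pi}_\infty\le2$, and Lemma \ref{lem:mix} gives $\norm{K_{4m}-\Pi}_\infty\le1/2$. For $j\ge1$ and $t\ge0$, the matrix $K_{4mj+t}-\Pi=(K_{4m}-\Pi)^jK_t$ therefore has norm at most $2^{-j}$. Hence $\norm{Z}_\infty\le4m(2+1)$. The identity follows by integrating $\frac{d}{dt}K_t=-(I-P)K_t$.
\end{proof}

\end{document}
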